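\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\brho}{\bar\rho}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Exact Failure Exponents and Metastability in Stochastic\\ Weakly Convex Optimization Under Heavy-Tailed Noises}
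\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the logarithmic asymptotics, constants included, of the probability that stochastic subgradient descent (SsGD) visits a given region and of the fraction of time it spends there. The step size $\eta$ tends to zero, and the horizon may be polynomial, exponential or longer. The objective is weakly convex on a compact convex set and has finitely many critical points, which is the generic case. The noise may depend on the state and on the direction. The theory covers Weibull tails with or without clipping. When the clipping level satisfies $\lambda\to\infty$ and $\eta\lambda\to0$, as in rate-optimal tunings, it covers general heavy tails, including infinite variance, with no regular variation assumed. In all these cases the exponents depend on the objective only through the orbits of its subgradient flow. Thus clipping does not restore the preference for deep minima known from Gaussian noise. We also find the exact worst-case exponent for escaping a well of given depth under sub-Weibull noise and under noise with a bounded $p$-th central moment. Non-smoothness reduces this exponent by exactly a factor $\sqrt2$ under such clipping, and by $2^{1/(2\theta)}$ for vanilla SsGD with tail parameter $\theta>1$.
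\end{abstract}

\section{Introduction}
We study stochastic first-order methods (SFOMs) for
\begin{align}
\min_{x\in\X} f(x),
\end{align}
where $\X\subset\R^d$ is convex and $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. The method sees subgradients corrupted by a centered noise $\xi$. Two common models of heavy tails are the sub-Weibull condition and the bounded $p$-th central moment ($p$-BCM) condition:
\begin{align}
\E\exp\{(\|\xi\|/\sigma)^{1/\theta}\}&\le2, &&\theta>1,\label{eq:sw}\\
\E\|\xi\|^p&\le\sigma^p, &&p\in(1,2].\label{eq:bcm}
\end{align}

Zhu, Xu and Ji \cite{zhu} prove high-probability stationarity bounds for vanilla SsGD under \eqref{eq:sw} and for clipped-SsGD under \eqref{eq:bcm}. Such bounds estimate the failure probability $\delta$ from one side. They also leave open which stationary point is found and how long the method stays there. This leads to our first question.

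\begin{center}
\textit{Q1: Under heavy-tailed noise, what is the probability that SsGD or clipped-SsGD visits a given region within $T$ iterations, and where does it spend its time?}
\end{center}

The motivation in \cite{zhu} is to learn whether non-smoothness worsens the dependence on $T$ and $\delta$. Their dependence on $\delta$ matches the known upper bounds for smooth problems. Matching upper bounds cannot exclude a gap, so we also ask:

\begin{center}
\textit{Q2: Is the true probability of losing a local minimizer larger for weakly convex objectives than for smooth ones, and by how much?}
\end{center}

We answer both questions on the logarithmic scale as $\eta\to0$. Our contributions are the following.
\begin{itemize}
\item We prove a \textbf{large deviation principle on every time scale} for both algorithms (Theorem~\ref{thm:main}). The rate is an explicit function of the least cost of the ``kicks'' needed to move between two points, when following the subgradient flow is free. We need neither smoothness nor nondegenerate critical points. For Weibull tails and a range of clipping levels, Theorem~\ref{thm:tame} also allows continua of critical points.
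\item We identify a \textbf{universality class for clipping}. Let $\lambda\to\infty$ and $\eta\lambda\to0$. All isotropic noises with a moment of order above one and no exponential moment have the same rate function, built from the total length of the kicks. Pareto, log-normal, Weibull and irregular tails differ only in the speed. The rate does not depend on the depths of the wells.
\item We find the \textbf{exact worst-case escape exponents} over the classes \eqref{eq:sw} and \eqref{eq:bcm}, for weakly convex and for smooth objectives (Corollary~\ref{cor:worst}). The two have the same order and differ by an explicit factor.
\end{itemize}

\section{Related work}
\subsection{SFOMs under light-tailed and sub-Weibull noises}
The classical theory of small random perturbations is due to Freidlin and Wentzell \cite{fw}, with a discrete-time version by Kifer \cite{kifer}. Azizian, Iutzeler, Malick and Mertikopoulos \cite{aimm1,aimm2} used it to find the long-run distribution and the global convergence time of SGD for smooth objectives and sub-Gaussian noise. The speed there is $1/\eta$, and for isotropic Gaussian noise the exponents are differences of function values. For non-smooth objectives, Bianchi, Hachem and Schechtman \cite{bhs} show concentration near critical points, without exponents.

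The closest work on Weibull tails is that of Imkeller, Pavlyukevich and Wetzel \cite{ipw}, who compute exit times from one well on the real line for L\'evy noise. They find exit by one jump for subexponential jump measures and by many small jumps for lighter ones. These are one-dimensional precursors of our two mechanisms. Bazhba, Blanchet, Rhee and Zwart \cite{bbrz} prove a sample-path principle for Weibull random walks, whose rate is a sum of powers of the jump sizes. For SGD under \eqref{eq:sw}, upper bounds appear in \cite{madden,zhu}.

\subsection{Clipped SFOMs under the \textit{p}-BCM noises}
Wang, Oh and Rhee \cite{wor} and Wang and Rhee \cite{wr1,wr2} developed a sharp metastability theory for smooth dynamics with regularly varying noise, and discovered that truncation eliminates narrow minima. They keep the maximal step length $\eta\lambda$ fixed, so that transitions use boundedly many jumps and take polynomial time. Rate-optimal analyses instead use $\lambda\asymp T^{1/(3p-2)}$ and $\eta\asymp T^{-p/(3p-2)}$ \cite{nguyen}, for which $\eta\lambda\to0$. We know of no metastability theory for that scaling, even for smooth objectives. Other tail questions for smooth SGD are treated in \cite{armacki,llww}. Li and Pan \cite{lipan} separate weakly convex from smooth optimization in noiseless oracle complexity.

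We borrow several tools. The induced chain and the tree formula come from \cite{fw,kifer}. Exponential moments of truncated variables go back to Fuk and Nagaev \cite{fn}. Potentials defined by the total jump length of pseudo-orbits, and their link with Lipschitz Lyapunov functions, appear in Fathi and Pageault \cite{fp}. The use of the Moreau envelope as a Lyapunov function is due to Davis and Drusvyatskiy \cite{dd}.

\section{Preliminaries}
\textbf{Notation.} The norm is Euclidean, $\Sph$ is the unit sphere, and $\Proj$ is the projection onto $\X$. We write $\clip_\lambda$ for the projection onto the centered ball of radius $\lambda$, so $\clip_\infty$ is the identity. Open sets and the open balls $B(y,r)$ are relative to $\X$. Limits are taken as $\eta\to0$ unless stated otherwise. The letter $C$ denotes constants independent of $\eta$.

Let $\mathcal N(x)$ be the normal cone of $\X$. The critical set is $Z=\{z\in\X:0\in\partial f(z)+\mathcal N(z)\}$.

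\begin{assumption}\label{as:f}
$\X$ is compact and convex, $f$ is $\rho$-weakly convex on a convex neighborhood of $\X$ with $\rho>0$, and all subgradients on $\X$ have norm at most $G$.
\end{assumption}
\begin{assumption}\label{as:Z}
$Z$ is finite.
\end{assumption}
For any $f$ as in Assumption~\ref{as:f}, almost every linear perturbation satisfies Assumption~\ref{as:Z} (Lemma~\ref{lem:generic}).

We use two groups of standard facts. First \cite{dd}, for $\brho>\rho$ the Moreau envelope
\[
f_{1/\brho}(x)=\min_{y\in\X}\Big\{f(y)+\frac\brho2\|y-x\|^2\Big\}
\]
has a unique minimizer $\hat x$ and the Lipschitz gradient $\brho(x-\hat x)$. This gradient vanishes exactly on $Z$. Second \cite[Ch.~III]{brezis}, the inclusion $\dot y\in-\partial f(y)-\mathcal N(y)$ defines a semiflow $\Phi_s$ on $\X$ with
\[
\|\Phi_sx-\Phi_sy\|\le e^{\rho s}\|x-y\|,\qquad \|\dot y\|\le G,\qquad \frac{d}{ds}f(y)=-\|\dot y\|^2\quad\text{a.e.}
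\]
By LaSalle's principle all limit points of a flow line are critical. Under Assumption~\ref{as:Z}, each flow line therefore converges.

We describe the noise by two functions. The \emph{tail function} $H:[3,\infty)\to(0,\infty)$ satisfies
\begin{align}\label{eq:H}
\inf_{r\ge3}\frac{H(r)}{\log r}>0,\qquad \liminf_{r\to\infty}\frac{H(r)}r=0.
\end{align}
The \emph{anisotropy} $\chi:\X\times\Sph\to[\chi_-,\chi_+]\subset(0,\infty)$ is continuous.

\begin{assumption}\label{as:up}
At $x$ the oracle returns $\partial(x)+\xi$, where $\partial(x)\in\partial f(x)$ and $\xi$ is a fresh draw from a centered law $P_x$. Both $\partial(x)$ and $P_x$ are measurable in $x$. For every $\eps>0$ and all large $r$, uniformly in $x$ and in Borel sets $\Gamma\subset\Sph$,
\[
P_x\big(\|\xi\|\ge r,\ -\xi/\|\xi\|\in\Gamma\big)\le r^{-1}\exp\Big\{-(1-\eps)H(r)\inf_{u\in\Gamma}\chi(x,u)\Big\}.
\]
\end{assumption}
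\begin{assumption}\label{as:low}
For every $\eps>0$ and all large $r$, uniformly in $x$ and $u\in\Sph$,
\[
P_x\big(\|\xi\|\ge r,\ \|\xi/\|\xi\|+u\|\le\eps\big)\ge r^{-1}\exp\{-(1+\eps)H(r)\chi(x,u)\}.
\]
\end{assumption}

By Markov's inequality, \eqref{eq:sw} and \eqref{eq:bcm} imply the tail bound of Assumption~\ref{as:up} with $\chi\equiv1$. The tail functions are $H(r)=(r/\sigma)^{1/\theta}$ and $H(r)=(p-1)\log r$, respectively.

Both assumptions hold in the following examples. Let $Y\ge0$, and let $U\in\Sph$ be independent of $Y$, centered and of full support.
\begin{itemize}
\item Let $\xi=YU$, where $Y$ is \emph{any} variable with a moment of order above one and no exponential moment. Then $\chi\equiv1$ and $H(r)=-\log(r\PP(Y\ge r))$ for large $r$.
\item Let $\xi=\Sigma(x)YU$ with $\Sigma(x)$ continuous and invertible. For Pareto or log-normal $Y$ we still have $\chi\equiv1$. For Weibull $Y$ we have $\chi(x,u)=\|\Sigma(x)^{-1}u\|^{1/\theta}$.
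\end{itemize}

\section{Main results}
Algorithm~\ref{alg} contains both methods, with $\lambda=\infty$ for vanilla SsGD. If a mini-batch of fixed size is used, $\xi$ is the noise of the batch average.

\begin{algorithm}[h]
\caption{Projected SsGD with clipping level $\lambda\in(0,\infty]$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0\in\X$, $\eta>0$, $\lambda$
\FOR{$t=0,1,2,\dots$}
\STATE $x_{t+1}=\Proj\big(x_t-\eta\clip_\lambda(\partial(x_t)+\xi_t)\big)$, where $\xi_t\sim P_{x_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\PP_x$ for the law of the run started at $x$, and $N_A=\min\{t\ge0:x_t\in A\}$.

\subsection{SsGD and clipped-SsGD on every time scale}
Throughout the paper we work in one of two regimes. Each has a speed $a=a(\eta)$, an exponent $\alpha$ and a cost function $c$.

\medskip\noindent\textbf{Regime I (general heavy tails).} Here $\lambda\to\infty$ and $\eta\lambda\to0$. Put
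\[
a=\frac1\eta\inf_{3\le r\le\lambda}\frac{H(r)}r,\qquad \alpha=1,\qquad c(\ell)=\ell.
\]

\noindent\textbf{Regime II (Weibull tails).} Here $H(r)=(r/\sigma)^{1/\theta}$ with $\theta>1$, and $\eta\lambda=b\in(0,\infty]$ is fixed. Put
\[
a=(\sigma\eta)^{-1/\theta},\qquad\alpha=1/\theta,\qquad c(\ell)=\min\Big\{\sum_i\ell_i^\alpha:\ 0\le\ell_i\le b,\ \sum_i\ell_i=\ell\Big\}.
\]
Thus $c(\ell)=\ell^\alpha$ if $b=\infty$. Otherwise $c(\ell)=kb^\alpha+(\ell-kb)^\alpha$ with $k=\lfloor\ell/b\rfloor$.

\medskip
In both regimes, Lemma~\ref{lem:scale} gives
\begin{align}\label{eq:scale}
a\eta\to0,\qquad a/\log(1/\eta)\to\infty.
\end{align}

\begin{definition}[Quasi-potential]\label{def:V}
A \emph{kick} at $x$ has a direction $u\in\Sph$ and a length $\ell>0$.
\begin{itemize}
\item In Regime I it moves $x$ to $\Psi^u_\ell x$ and costs $\int_0^\ell\chi(\Psi_s^ux,u)\,ds$. Here $\Psi^u$ is the semiflow of $\dot y\in u-\mathcal N(y)$, that is, straight motion that slides along the boundary.
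\item In Regime II it must have $\ell\le b$. It moves $x$ to $\Proj(x+\ell u)$ and costs $\chi(x,u)\ell^\alpha$.
\end{itemize}
A \emph{chain} is a finite succession of kicks and segments of $\Phi$. The segments are free. We let $V(x,y)$ be the infimum of the costs of chains from $x$ to $y$, and $V(x,A)=\inf_{y\in A}V(x,y)$.
\end{definition}

Concatenating chains and kicking along the segment $[x,y]$ give
\begin{align}\label{eq:V}
V(x,y)\le V(x,w)+V(w,y),\qquad V(x,y)\le\chi_+c(\|x-y\|).
\end{align}
Hence $V$ is continuous and bounded. Also, $V(x,z)=0$ whenever $z$ is a limit point of the flow from $x$.

For a starting point $x$ and a time scale $\tau\in[0,\infty]$, put
\[
V_{\tau,x}(w,y)=\min\{V(w,y),\ \tau+V(x,y)\}.
\]
A \emph{$z$-tree} is a spanning tree on $Z$ with all edges directed toward the root $z$. Let $E_{\tau,x}(z)$ be the least weight of a $z$-tree when the edge $w\to y$ weighs $V_{\tau,x}(w,y)$. Our rate functions are
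\begin{align}
I_\tau(x,y)&=\min_{z\in Z}\big\{E_{\tau,x}(z)+V_{\tau,x}(z,y)\big\}-\min_{z\in Z}E_{\tau,x}(z),\\
J_\tau(x,y)&=I_\tau(x,y)-I_\tau(y,y).
\end{align}
Both are continuous in $(\tau,x,y)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:low} hold. Let $T=T(\eta)$ satisfy $\eta T\to\infty$ and $a^{-1}\log T\to\tau\in[0,\infty]$. Then, for every nonempty open $A\subset\X$ and uniformly in $x\in\X$,
\begin{align}
\frac1a\log\Big(\frac1T\sum_{t<T}\PP_x(x_t\in A)\Big)&\longrightarrow-\inf_{y\in A}I_\tau(x,y),\label{eq:occ}\\
\frac1a\log\PP_x(N_A<T)&\longrightarrow-\inf_{y\in A}J_\tau(x,y).\label{eq:hit}
\end{align}
Moreover $I_0=J_0=V$.
\end{theorem}

Since the rates are continuous, \eqref{eq:occ} is a full large deviation principle. Horizons polynomial in $1/\eta$ correspond to $\tau=0$. For $A=\{\|\nabla f_{1/\brho}\|>\varepsilon\}$, formula \eqref{eq:occ} gives the exponent of the probability that a uniformly sampled iterate is not $\varepsilon$-stationary.

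In Regime I with $\chi\equiv1$, the rates $I_\tau$ and $J_\tau$ do not involve the noise law. This is the universality announced in the introduction.

The next theorem allows critical points that are not isolated.

\begin{theorem}\label{thm:tame}
Let Assumptions~\ref{as:f}, \ref{as:up} and \ref{as:low} hold with $H(r)=(r/\sigma)^{1/\theta}$, and suppose $a\sqrt\eta\to\infty$. Suppose that $Z$ has finitely many components and that any two points of a component are joined by a rectifiable path in it. Allow chains to move freely inside each component, and form the trees on one representative per component. Then the conclusions of Theorem~\ref{thm:main} hold for $T\ge\eta^{-2}$.
\end{theorem}

The condition on $Z$ holds whenever $f$ and $\X$ are definable in an o-minimal structure \cite{vdd}. This includes empirical logistic losses of sigmoid and tanh networks on a ball. The condition $a\sqrt\eta\to\infty$ holds for vanilla SsGD when $\theta<2$. It holds for every $\theta>1$ when $\lambda$ is a positive power of $\log(1/\eta)$.

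\begin{corollary}\label{cor:long}
Let Assumptions~\ref{as:f}--\ref{as:low} hold.
\begin{enumerate}
\item[(a)] $I_\infty$ does not depend on $x$, equals $I_\tau$ for $\tau\ge\max V$, and vanishes only at local minimizers. Any family of invariant laws of Algorithm~\ref{alg} satisfies the large deviation principle with speed $a$ and rate $I_\infty$.
\item[(b)] For every nonempty open $A$, such as a neighborhood of the global minimizers,
\[
\frac1a\log\sup_x\E_xN_A\longrightarrow\inf\Big\{\tau>0:\ \max_x\inf_{y\in A}J_\tau(x,y)=0\Big\},
\]
provided $A\ne\X$.
\item[(c)] Keep the noise fixed and replace $f$ by $\varphi\circ f$, where $\varphi\in C^2$ and $\varphi'>0$. Then $V$, $I_\tau$ and $J_\tau$ do not change.
\end{enumerate}
\end{corollary}

For example, take $d=1$, $\chi\equiv1$ and critical points $z_1<z_2<z_3$, where $z_1$ and $z_3$ are the local minimizers. Leaving $z_1$ costs $c(z_2-z_1)$ and leaving $z_3$ costs $c(z_3-z_2)$. In the long run all the mass goes to the minimizer farther from $z_2$, however shallow it is.

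\subsubsection{Proof Sketch}
The proof rests on three estimates over $O(1/\eta)$ steps. Let $N_r^+=\min\{t\ge1:\dist(x_t,Z)<r\}$.

\begin{proposition}\label{prop:three}
Let Assumptions~\ref{as:f} and \ref{as:up} hold. Each statement below holds for all small $\eta$, uniformly in $w\in\X$.
\begin{itemize}
\item[\rm(U)] Given $S,\eps>0$, every Borel set $A$ satisfies $\PP_w(N_A\le S/\eta)\le e^{-a(V(w,A)-\eps)}$.
\item[\rm(R)] Given $r,v>0$, there is $S$ with $\PP_w(N_r^+>S/\eta)\le e^{-av}$.
\item[\rm(L)] Let Assumption~\ref{as:low} hold too. Given $y\in\X$ and $r,\eps>0$, there is $S$ with $\PP_w(N_{B(y,r)}\le S/\eta)\ge e^{-a(V(w,y)+\eps)}$.
\end{itemize}
\end{proposition}

The drift is discontinuous, so we do not express the iterates as a continuous function of the noise path. Instead we build a chain alongside the run. It follows the flow when $\|\xi_t\|$ is below a constant $R$, and otherwise receives the same kick as the algorithm. Weak convexity keeps the two close, except with probability $e^{-\Omega(1/\eta)}$. This is negligible because $a\eta\to0$. An exponential moment bound on the cost of the chain then gives (U) and (R).

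For (L) in Regime I, we use many kicks of the size $r$ that minimizes $H(r)/r$. Each kick may wait $\eps r$ steps, because the drift accumulated meanwhile is small compared with the kick. This explains the factor $r^{-1}$ in our assumptions, and the constant $p-1$ for polynomial tails.

To treat all horizons together, we restart the run with probability about $1/T$ per step. Its invariant law approximates the average law in \eqref{eq:occ}, and its quasi-potential is $V_{\tau,x}$. Hitting probabilities are ratios of such invariant masses.

\subsection{Escape probabilities under the sub-Weibull and \textit{p}-BCM noises}
A local minimizer $z$ has a \emph{well of depth} $h>0$ if the path component of $z$ in $\{x\in\X:f(x)<f(z)+h\}$ contains no other critical point. We call that component the well.

Suppose $|Z|\ge2$, and let $r$ be less than half the least distance between critical points. Put
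\[
A_r=\{x\in\X:\dist(x,Z\setminus\{z\})<r\},\qquad \delta_r=\PP_z(N_{A_r}<T),\qquad v_r=V(z,A_r).
\]
Thus $\delta_r$ is the probability that a run started at $z$ reaches the vicinity of another critical point.

\begin{theorem}\label{thm:escape}
Let Assumptions~\ref{as:f}--\ref{as:up} hold, and let $T$ and $\tau$ be as in Theorem~\ref{thm:main}. Then
\begin{align}\label{eq:escape}
\limsup\frac1a\log\delta_r\le-(v_r-\tau)_+.
\end{align}
Under Assumption~\ref{as:low} the limit exists and equality holds. If $z$ has a well of depth $h$, then
\begin{align}\label{eq:width}
\lim_{r\to0}v_r\ge\chi_-\,c\Big(\sqrt{2h(1/\rho+1/L)}\Big).
\end{align}
Here $L=\infty$ is always allowed. A finite $L\ge\rho$ is allowed if $\nabla f$ is $L$-Lipschitz and the well lies in the interior of $\X$ in $\R^d$. For $\chi\equiv1$ and all $h$, $\rho$ and $L\in[\rho,\infty]$, some objective attains equality in \eqref{eq:width}.
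\end{theorem}

The following corollary assumes no lower bound on the tails.

\begin{corollary}\label{cor:worst}
Let Assumptions~\ref{as:f} and \ref{as:Z} hold, and let $z$ have a well of depth $h$. Let $T$ be at most polynomial in $1/\eta$, with $\eta T\to\infty$. Put $\ell=\sqrt{2h/\rho}$. If $f$ is $\rho$-smooth and the well is interior, put $\ell=2\sqrt{h/\rho}$ instead. Then
\[
\lim_{r\to0}\liminf_{\eta\to0}\frac{\log(1/\delta_r)}{\mathcal E}\ge1
\]
for the following values of $\mathcal E$.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Noise & $\mathcal E$\\
\midrule
vanilla SsGD & sub-Weibull \eqref{eq:sw} & $(\ell/(\sigma\eta))^{1/\theta}$\\
clipped-SsGD, Regime I & sub-Weibull \eqref{eq:sw} & $\ell\,(\lambda/\sigma)^{1/\theta}/(\eta\lambda)$\\
clipped-SsGD, Regime I & $p$-BCM \eqref{eq:bcm} & $\ell\,(p-1)(\log\lambda)/(\eta\lambda)$\\
\bottomrule
\end{tabular}
\end{center}
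In every row, for both classes of objectives, some admissible objective and noise give equality.
\end{corollary}

This answers Q2. Non-smoothness leaves the order of $\log(1/\delta_r)$ unchanged and divides its worst-case value by exactly $2^{\alpha/2}$.

The table also measures the benefit of clipping under sub-Weibull noise. With $\eta=T^{-1/2}$, the exponent of vanilla SsGD has order $T^{1/(2\theta)}$. Clipping at $\lambda=\sigma(\log T)^\theta$ raises it to $\sqrt T/(\log T)^{\theta-1}$.

\subsubsection{Proof Sketch}
Up to factors $e^{o(a)}$, the run makes $T$ attempts to escape, and each succeeds with probability $e^{-av_r}$. For \eqref{eq:width} we use $\sqrt{f_{1/\brho}-f(z)}$. This function does not increase along the flow, and near $z$ its Lipschitz constant does not involve $G$. The kicks must raise it from $0$ to $\sqrt h$.

\section{Conclusion}
Under heavy-tailed noise, the rare events of SsGD and clipped-SsGD are governed by the least cost of kicks along the subgradient flow. This gives exact exponents on all time scales, one rate function for a large class of clipped noises, and the exact effect of non-smoothness on escape probabilities.

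The results are asymptotic in $\eta$, give no prefactors, and assume a compact domain. They concern the location of the iterates and do not improve sample complexity bounds. We do not treat polynomial tails with $\eta\lambda$ fixed, which is the scaling of \cite{wor,wr1,wr2}. Continua of critical points remain open outside the range of Theorem~\ref{thm:tame}.

\newpage
\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:scale}
The relations \eqref{eq:scale} hold.
\end{lemma}
\begin{proof}
Regime II is immediate. In Regime I, the second part of \eqref{eq:H} gives $a\eta\to0$. Put $m=1/(\eta\lambda)$. Since $(\log r)/r$ decreases on $[3,\infty)$, the first part gives $a\ge m(\log\lambda)/C$. Finally $\log(1/\eta)=\log m+\log\lambda$, and both $m$ and $\lambda$ tend to infinity.
\end{proof}

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{as:f}, the function $f-\langle v,\cdot\rangle$ has finitely many critical points for almost every $v\in\R^d$.
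\end{lemma}
\begin{proof}
If $x$ is such a critical point, then $w=x+v/\brho$ satisfies $\hat w=x$ and $\nabla f_{1/\brho}(w)=v$. For $\|v\|\le k$, all these $w$ lie in one bounded set $\mathcal K$. The area formula for the Lipschitz map $\nabla f_{1/\brho}$ shows that the number of preimages of $v$ in $\mathcal K$ is integrable in $v$. It is therefore finite almost everywhere.
\end{proof}

For $\gamma>0$ write $D(x,y)=\sqrt{\gamma^2+\|x-y\|^2}$. This is $1$-Lipschitz in each argument.

\begin{lemma}\label{lem:step}
Let $x,y\in\X$, $g\in\partial f(x)$, $\|\zeta\|\le R$, $u\in\Sph$ and $\eta,\ell\in(0,1]$. Then
\begin{align}
D\big(\Proj(x-\eta(g+\zeta)),\Phi_\eta y\big)&\le(1+\rho\eta)D(x,y)-\eta\frac{\langle\zeta,x-y\rangle}{D(x,y)}+\frac{C\eta^2}\gamma,\label{eq:step}\\
D\big(\Proj(x+\ell u),\Psi^u_\ell y\big)&\le D(x,y)+\frac{C\ell^2}\gamma,\label{eq:slide}
\end{align}
where $C$ depends only on $G,R,\rho$ and $\X$.
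\end{lemma}
\begin{proof}
Put $x'=\Proj(x-\eta(g+\zeta))$. Nonexpansiveness and weak convexity give
\[
\|x'-y\|^2\le(1+\rho\eta)\|x-y\|^2+2\eta(f(y)-f(x))-2\eta\langle\zeta,x-y\rangle+C\eta^2.
\]
For almost every $s\le\eta$, weak convexity at $\Phi_sy$ and the definition of the normal cone give
\[
\frac d{ds}\|x'-\Phi_sy\|^2\le2(f(x')-f(\Phi_sy))+\rho\|x'-\Phi_sy\|^2\le2(f(x)-f(y))+\rho\|x-y\|^2+C\eta.
\]
Integrate over $[0,\eta]$ and add the first inequality. The function values cancel, leaving
\[
\|x'-\Phi_\eta y\|^2\le(1+2\rho\eta)\|x-y\|^2-2\eta\langle\zeta,x-y\rangle+C\eta^2.
\]
Now \eqref{eq:step} follows from $\sqrt{D^2+s}\le D+s/(2D)$. The same argument for the linear function $-\langle u,\cdot\rangle$, with $\rho=0$ and $\zeta=0$, gives \eqref{eq:slide}.
\end{proof}

\begin{lemma}\label{lem:well}
Let Assumptions~\ref{as:f} and \ref{as:Z} hold, and let $z$ be a local minimizer. Then $z$ has a well of some positive depth, and $V(z,y)>0$ for $y\ne z$. If $z$ has a well of depth $h$ and $L$ is as in Theorem~\ref{thm:escape}, then
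\[
V(z,z')\ge\chi_-\,c\big(\sqrt{2h(1/\rho+1/L)}\big)\qquad\text{for all }z'\in Z\setminus\{z\}.
\]
\end{lemma}
\begin{proof}
Nearby points with the same value as $z$ would be critical, so $z$ is a strict local minimizer. For small $h$, the path component of $z$ in $\{f<f(z)+h\}$ therefore lies in a ball containing no other critical point.

Let $\mathcal W$ be a well of depth $h$. A minimizer of $f$ over its closure lies in $\mathcal W$, so it is critical and equals $z$. Hence $f\ge f(z)$ on $\mathcal W$.

If $L<\infty$ and $y\in\mathcal W$, follow the segment from $y$ to $y-\nabla f(y)/L$. While it remains in $\X$ we have $f\le f(y)$ on it, so it remains in $\mathcal W$ and cannot reach the boundary of $\X$. The descent lemma then gives $f(y)-f(z)\ge\|\nabla f(y)\|^2/(2L)$.

Fix $\brho>\rho$ and put $F=f_{1/\brho}-f(z)$. Let $\Omega$ be the path component of $z$ in $\{x\in\X:F(x)<h\}$. The map $x\mapsto\hat x$ is continuous, fixes critical points, and satisfies $f(\hat x)\le f_{1/\brho}(x)$. It therefore maps $\Omega$ into $\mathcal W$, and $\Omega\cap Z=\{z\}$. For $x\in\Omega$,
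\[
F(x)=f(\hat x)-f(z)+\frac{\|\nabla F(x)\|^2}{2\brho}\ge\frac12\Big(\frac1L+\frac1\brho\Big)\|\nabla F(x)\|^2,
\]
where we used $\nabla F(x)=\nabla f(\hat x)$ if $L<\infty$.

Define $\Lambda=\sqrt F$ on $\Omega$ and $\Lambda=\sqrt h$ on $\X\setminus\Omega$. This function is continuous and vanishes only at $z$. By the last display it is $(2/L+2/\brho)^{-1/2}$-Lipschitz. It does not increase along the flow, because
\[
\frac d{ds}F(y)=\brho\langle\hat y-y,-\dot y\rangle\le\brho\Big(f(\hat y)-f(y)+\frac\rho2\|\hat y-y\|^2\Big)\le0.
\]
A kick moves a point by at most its length. So any chain from $z$ to $y$ has total kick length at least $\Lambda(y)\sqrt{2/L+2/\brho}$. A chain of total kick length $\ell$ costs at least $\chi_-c(\ell)$. This proves positivity. Taking $y=z'$ and letting $\brho\downarrow\rho$ proves the bound.
\end{proof}

\section{Concentration Inequalities}
By Assumption~\ref{as:up} and \eqref{eq:H}, the tails of $\|\xi\|$ are uniformly $O(r^{-1-\beta})$ for some $\beta>0$. In particular, $\|\xi\|$ is uniformly integrable and $m_1=\sup_x\int\|\xi\|\,dP_x$ is finite.

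Given $S>0$, $M\ge1$ and $R\ge3$, define
\begin{gather*}
\phi(\ell)=\min\{\ell^\alpha,M\ell\},\qquad u_t=-\xi_t/\|\xi_t\|,\qquad \ell_t=\eta\min\{\|\xi_t\|,\lambda\}\ind\{\|\xi_t\|\ge R\},\\
W=\sum_{t<\lfloor S/\eta\rfloor}\chi(x_t,u_t)\phi(\ell_t).
\end{gather*}
Terms with $\ell_t=0$ are zero. We write $\E_t$ for the expectation given $\xi_0,\dots,\xi_{t-1}$.

\begin{lemma}\label{lem:W}
Let Assumption~\ref{as:up} hold, and fix $S$, $M$ and $\eps\in(0,1)$. For every large $R$ and all small $\eta$,
\[
\PP_w(W\ge v)\le\exp\{-a((1-\eps)^3v-\eps)\}\qquad\text{for all }w\in\X,\ v\in\R.
\]
\end{lemma}
\begin{proof}
In both regimes, the definition of $a$ gives $a\phi(\eta r)\le H(r)$ for $3\le r\le\lambda$.

Partition $\Sph$ into Borel sets $\Gamma_1,\dots,\Gamma_k$ so small that $(1-\eps)\sup_{\Gamma_j}\chi(x,\cdot)\le\inf_{\Gamma_j}\chi(x,\cdot)$ for all $x$. Condition on $x_t=x$ and put
\[
\chi_j=\inf_{\Gamma_j}\chi(x,\cdot),\qquad \psi_j(r)=e^{(1-\eps)^2\chi_ja\phi(\eta r)},\qquad \Theta_j(r)=P_x(\|\xi\|\ge r,\ -\xi/\|\xi\|\in\Gamma_j).
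\]
There is $\beta>0$ such that, for large $R$ and $R\le r\le\lambda$,
\[
\psi_j(r)\Theta_j(r)\le r^{-1}e^{-\eps(1-\eps)\chi_-H(r)}\le r^{-1-\beta}.
\]
Also $0\le\psi_j'\le\chi_+Ma\eta\,\psi_j$. Integrating the tails, we obtain for $\lambda\ge R$
\begin{align*}
\E_te^{(1-\eps)^3a\chi(x_t,u_t)\phi(\ell_t)}-1&\le\sum_j\int_0^\lambda\psi_j'(r)\,\Theta_j(\max\{r,R\})\,dr\\
&\le k\chi_+Ma\eta\Big(R^{-\beta}+\int_R^\infty r^{-1-\beta}dr\Big).
\end{align*}
For large $R$ this is at most $\eps a\eta/S$. Iterating gives $\E_we^{(1-\eps)^3aW}\le e^{\eps a}$, and Markov's inequality concludes.
\end{proof}

\begin{lemma}\label{lem:one}
Let Assumptions~\ref{as:up} and \ref{as:low} hold with $H(r)=(r/\sigma)^{1/\theta}$, and fix $\eps\in(0,1)$. If $\ell\le\eta\lambda$ and $\ell/\eta$ is large enough, then for all $w\in\X$ and $u\in\Sph$,
\[
\PP_w\big(\|x_1-\Proj(w+\ell u)\|\le3\eps\ell\big)\ge\exp\{-(1+\eps)\chi(w,u)H(\ell/\eta)\}.
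\]
\end{lemma}
\begin{proof}
Put $r=\ell/\eta$, and let $\Gamma$ be the cap of radius $\eps'<\eps$ around $u$. Consider the event that $r\le\|\xi_0\|<(1+\eps)r$ and $u_0\in\Gamma$. Its probability is at least
\[
r^{-1}e^{-(1+\eps')\chi(w,u)H(r)}-r^{-1}e^{-(1-\eps')(1+\eps)^{1/\theta}H(r)\inf_\Gamma\chi(w,\cdot)}.
\]
For small $\eps'$, the second term is negligible compared with the first as $r\to\infty$, uniformly in $w$ and $u$. The difference then exceeds the claimed bound.

On this event $\|\partial(w)+\xi_0+ru\|\le G+2\eps r\le3\eps r$. The maps $\clip_\lambda$ and $\Proj$ are nonexpansive, and $\clip_\lambda$ fixes $-ru$. The claim follows.
\end{proof}

\section{SsGD and clipped-SsGD on every time scale}
By \eqref{eq:scale}, powers of $\eta$ are $e^{o(a)}$, and $e^{-1/(C\eta)}$ is eventually smaller than $e^{-av}$ for every fixed $v$. We use both facts without further comment.

\subsection{Proof of Proposition~\ref{prop:three}}
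\textbf{Step 1. A chain that follows the run.}
Fix $S$ and $\gamma\in(0,1)$, and put $M=2/\gamma$. Take $R\ge2G/\gamma$ so large that Lemma~\ref{lem:W} applies and $\E_t[\|\xi_t\|\ind\{\|\xi_t\|\ge R\}]\le\gamma/S$. For small $\eta$ we have $\lambda\ge G+R$, so steps with $\|\xi_t\|<R$ are not clipped. Call the other steps \emph{large}. Since clipping is nonexpansive, a large step satisfies
\begin{align}\label{eq:large}
\|x_{t+1}-\Proj(x_t+\ell_tu_t)\|\le\eta G\le\gamma\ell_t/2.
\end{align}

Define $y_0=x_0$ and continue as follows.
\begin{itemize}
\item If step $t$ is not large, let $y_{t+1}=\Phi_\eta y_t$.
\item If it is large and $\phi(\ell_t)=\ell_t^\alpha$, obtain $y_{t+1}$ from $y_t$ by the kick $(u_t,\ell_t)$.
\item Otherwise let $y_{t+1}=y_t$. This occurs only in Regime II.
\end{itemize}
Put $D_t=D(x_t,y_t)$. We claim that $D_{t+1}\le D_t+\gamma\phi(\ell_t)$ at large steps, for small $\eta$.

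In Regime I this follows from \eqref{eq:slide}, \eqref{eq:large} and $\ell_t\le\eta\lambda\to0$. In Regime II with a kick, the increase is at most $\eta G$ because $\Proj$ is nonexpansive, while $\ell_t\ge M^{-1/(1-\alpha)}$. In Regime II without a kick, the increase is at most $2\ell_t=\gamma\phi(\ell_t)$.

Together with \eqref{eq:step}, this gives at every step
\[
D_{t+1}\le(1+\rho\eta)D_t+\gamma\phi(\ell_t)+\eta X_t+\frac{C\eta^2}\gamma,\qquad X_t=-\ind\{\|\xi_t\|<R\}\frac{\langle\xi_t,x_t-y_t\rangle}{D_t}.
\]
Here $|X_t|\le R$. Since $\xi_t$ is centered, $|\E_tX_t|\le\gamma/S$.

Apply the maximal Azuma--Hoeffding inequality to the martingale $\eta\sum_{t<n}(1+\rho\eta)^{-t-1}(X_t-\E_tX_t)$. It stays below $\gamma$ for all $n\le S/\eta$, outside an event $\mathcal B$ of probability at most $\exp\{-\gamma^2/(2R^2S\eta)\}$. Unrolling the recursion gives, outside $\mathcal B$ and for small $\eta$,
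\begin{align}\label{eq:follow}
\max_{n\le S/\eta}\|x_n-y_n\|\le e^{\rho S}\gamma\,(4+W/\chi_-).
\end{align}

\medskip\noindent\textbf{Step 2. Proof of (U).}
Suppose that $\mathcal B$ does not occur and $W\le\max V$. The bound in \eqref{eq:follow} is then $O(\gamma)$. The sequence $(y_t)$ is a chain. By uniform continuity of $\chi$, its kick at step $t$ costs at most $(1+o_\gamma(1))\chi(x_t,u_t)\phi(\ell_t)$. In Regime I this also uses $\ell_t\le\eta\lambda\le\gamma$.

If $\gamma$ is small enough, \eqref{eq:V} therefore yields
\[
V(x_0,x_n)\le W+\eps\qquad\text{for all }n\le S/\eta.
\]
This inequality is trivial when $W>\max V$. Hence
\[
\PP_w(N_A\le S/\eta)\le\PP_w(\mathcal B)+\PP_w\big(W\ge V(w,A)-\eps\big).
\]
Since $V$ is bounded and $\eps$ is arbitrary, Lemma~\ref{lem:W} gives (U).

\medskip\noindent\textbf{Step 3. Proof of (R).}
If $W\le\gamma\chi_-$, then every $\ell_t$ is at most $1$, and so $\sum_t\ell_t\le\sum_t\phi(\ell_t)\le\gamma$. The distance $\|y_t-\Phi_{t\eta}x_0\|$ increases by at most $\ell_t+\eta G\le2\ell_t$ at a large step. At other steps it grows by a factor of at most $e^{\rho\eta}$. Outside $\mathcal B$, inequality \eqref{eq:follow} then gives $\|x_n-\Phi_{n\eta}x_0\|\le7\gamma e^{\rho S}$.

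Choose $\gamma$ small, and then $\eps$ small in Lemma~\ref{lem:W}. We find that for all $S,r>0$ there is $v_0>0$ with
\begin{align}\label{eq:track}
\sup_w\PP_w\Big(\max_{n\le S/\eta}\|x_n-\Phi_{n\eta}w\|\ge r\Big)\le e^{-av_0}\qquad\text{for small }\eta.
\end{align}

By compactness there is $S_0$ such that every flow line comes within $r/3$ of $Z$ at some time in $[1,S_0]$. Applying \eqref{eq:track} with $S_0$ and $r/3$ gives $\sup_w\PP_w(N_r^+>S_0/\eta)\le e^{-av_0}$. The Markov property over $\lceil v/v_0\rceil$ such blocks gives (R).

\medskip\noindent\textbf{Step 4. Proof of (L).}
Say that $y$ is \emph{reachable from $x$ at cost $v$} if the following holds. For all $r,\eps>0$ there are $r',S>0$ such that, for small $\eta$,
\[
\inf_{w\in B(x,r')}\PP_w(N_{B(y,r)}\le S/\eta)\ge e^{-a(v+\eps)}.
\]
By the strong Markov property, these costs add under concatenation. It suffices to show that the endpoint of each flow segment and each kick is reachable at its cost. Then $y$ is reachable from $x$ at cost $V(x,y)$, and (L) follows from a finite cover of $\X$ and the continuity of $V$.

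Flow segments are handled by \eqref{eq:track}. Kicks in Regime II are handled by Lemma~\ref{lem:one}, because $H(\ell/\eta)=a\ell^\alpha$.

Now consider a kick $(u,\ell)$ at $x$ in Regime I. Put $\bar\chi=\max\{\chi(w,u):w\in\X,\ \|w-x\|\le2\ell\}$. We show that $\Psi^u_\ell x$ is reachable at cost $\bar\chi\ell$. Splitting a kick into short pieces then gives the integral in Definition~\ref{def:V} as a limit of Riemann sums.

Fix a small $\eps$ with $2m_1\eps<1$. In the rest of this step, constants do not depend on $\eps$. Choose $r_*\in[3,\lambda]$ with $H(r_*)/r_*\le(1+\eps)a\eta$. By \eqref{eq:H} and $a\eta\to0$, both $r_*$ and $H(r_*)$ tend to infinity. Put $n_*=\lfloor\eps r_*\rfloor$, and call $\xi_t$ \emph{good} if $\|\xi_t\|\ge r_*$ and $\|u_t-u\|\le\eps$.

Divide the run into rounds. A round \emph{succeeds} if, for some $0\le j<n_*$, its first $j$ noises have total norm at most $2m_1n_*$ and the next noise is good. The next round starts right after that step.

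Suppose a successful round moves $w$ to $w'$, and its good noise is $\xi$. Put $s=\eta\min\{\|\xi\|,\lambda\}$, so that $\eta r_*\le s\le\eta\lambda$. The steps before the good one move the iterate by at most $\eta n_*(G+2m_1)$. Therefore
\[
\|w'-\Proj(w+su)\|\le\eta n_*(G+2m_1)+\eta G+\eps s\le C\eps s.
\]

Start within $\eps$ of $x$, and stop when the lengths $s$ first add up to at least $\ell$. Apply \eqref{eq:slide} with $\gamma=\eps$. After successful rounds of total length $\bar s\le\ell+\eta\lambda$, the distance from the iterate to $\Psi^u_{\bar s}x$ is at most
\[
2\eps+C\eps\bar s+C\eta\lambda\bar s/\eps\le C'\eps.
\]
For small $\eps$, the iterates therefore stay within $2\ell$ of $x$ and end in $B(\Psi^u_\ell x,r)$. At most $\lceil\ell/(\eta r_*)\rceil$ rounds are needed, and they take $O(1/\eta)$ steps.

It remains to bound the conditional probability that a round succeeds. The events for different $j$ are disjoint, because $2m_1n_*<r_*$. By Markov's inequality and Assumption~\ref{as:low}, each has probability at least $\frac12r_*^{-1}e^{-(1+\eps)\bar\chi H(r_*)}$. So a round succeeds with probability at least
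\[
\frac{n_*}{2r_*}e^{-(1+\eps)\bar\chi H(r_*)}\ge e^{-(1+2\eps)\bar\chi H(r_*)}.
\]
Since $\eta r_*\to0$, all the required rounds succeed with probability at least $e^{-(1+C\eps)a\bar\chi\ell}$.\qed

\subsection{Invariant laws of the restarted run}
Given $q\in[0,1]$ and $x^\eta\in\X$, the \emph{restarted run} moves to $x^\eta$ with probability $q$ at each step. Otherwise it makes a step of Algorithm~\ref{alg}.

\begin{proposition}\label{prop:inv}
Let Assumptions~\ref{as:f}--\ref{as:low} hold. Let $x^\eta\to x$ and $-a^{-1}\log q\to\tau\in(0,\infty]$, where $q=0$ is allowed. If $\mu=\mu_\eta$ is an invariant law of the restarted run, then
\[
a^{-1}\log\mu(A)\to-\inf_{y\in A}I_\tau(x,y)\qquad\text{for every nonempty open }A.
\]
\end{proposition}
\begin{proof}
Write $\widetilde V=V_{\tau,x}$ and $E=E_{\tau,x}$. The function $\widetilde V$ inherits both inequalities in \eqref{eq:V}. We first check that the restarted run satisfies (U), (R) and (L) with $\widetilde V$ in place of $V$.

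For (U), the set $A$ is hit either before the first restart, or during a stretch that begins with a restart at one of at most $S/\eta$ times. These cases give the exponents $V(w,A)$ and $\tau+V(x,A)$. For (L), either avoid restarts, or restart at the first step and avoid restarts afterwards. Avoiding them has probability tending to one. For (R), the failure probability of one block increases by at most $S_0q/\eta\le e^{-a\min\{\tau,1\}/2}$, and we iterate as before.

In the rest of the proof, probabilities refer to the restarted run. Fix $\eps>0$. Choose $r$ so that $\chi_+c(r)\le\eps$ and the balls $U_z=B(z,r)$, $z\in Z$, are disjoint. Let $U$ be their union, and write $N^+=N_r^+$. The constants in the terms $O(\eps)$ below depend only on $|Z|$.

By (R), $\sup_w\E_wN^+\le C/\eta$. Let $Q(w,\cdot)=\PP_w(x_{N^+}\in\cdot)$. Since $N^+$ is almost surely finite from every point, Kac's theorem \cite[\S3.6]{dmps} applies. It states that $\mu|_U$ is invariant for $Q$ and that
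\begin{align}\label{eq:kac}
\mu(A)=\int_U\E_w\sum_{t<N^+}\ind\{x_t\in A\}\,\mu(dw).
\end{align}
In particular $\mu(U)\ge\eta/C$. Combining (R) for $v>\max V$ with (U) gives, for $w\in U_z$ and nonempty Borel $A$,
\begin{align}\label{eq:exc}
\PP_w(N_A\le N^+)\le e^{-a(\widetilde V(z,A)-O(\eps))}.
\end{align}

Take $S$ from (L), valid for all the targets $U_{z'}$. Put $n=\lfloor S/\eta\rfloor$ and $\bar Q=n^{-1}\sum_{k=1}^nQ^k$. We claim that
\begin{align}\label{eq:Q}
\bar Q(w,U_{z'})=e^{-a(\widetilde V(z,z')+O(\eps))}\qquad\text{for }w\in U_z,\ z'\ne z.
\end{align}
The lower bound follows from $n\bar Q(w,U_{z'})\ge\PP_w(N_{U_{z'}}\le n)$.

For the upper bound, suppose the $Q$-chain reaches $U_{z'}$ within $n$ steps. Erasing loops gives distinct points $z=z_0,\dots,z_l=z'$ and times $k_1<\dots<k_l\le n$ such that step $k_i$ goes from $U_{z_{i-1}}$ to $U_{z_i}$. There are $e^{o(a)}$ such choices. By the Markov property, \eqref{eq:exc} and the triangle inequality, each has probability at most $e^{-a(\widetilde V(z,z')-O(\eps))}$. This proves \eqref{eq:Q}.

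Every $\mu(U_z)$ is positive by \eqref{eq:Q}. The vector $(\mu(U_z))_z$ is invariant for the irreducible stochastic matrix
\[
p_{zz'}=\frac1{\mu(U_z)}\int_{U_z}\bar Q(w,U_{z'})\,\mu(dw).
\]
The Markov chain tree theorem \cite[Ch.~6, Lemma~3.1]{fw} states that $\mu(U_z)$ is proportional to the sum over $z$-trees of the product of the entries along the edges. With \eqref{eq:Q} and $\mu(U)=e^{o(a)}$, this gives
\begin{align}\label{eq:mass}
\mu(U_z)=e^{-a(E(z)-\min E+O(\eps))}.
\end{align}

The integrand in \eqref{eq:kac} is at most $(C/\eta)\PP_w(N_A<N^+)$. Hence \eqref{eq:exc} and \eqref{eq:mass} give the upper bound on $\mu(A)$. For the lower bound, invariance gives, for every $z$ and $k$,
\[
(k+1)\mu(A)\ge\mu(U_z)\inf_{w\in U_z}\PP_w(N_A\le k).
\]
Apply (L) to a small ball around any $y\in A$, use \eqref{eq:mass}, and optimize over $z$. Finally let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
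The limits are continuous in $x$ and $\X$ is compact. Uniformity is therefore equivalent to convergence along all convergent families of starting points, and the arguments below apply to such families.

\medskip\noindent\textbf{Case 1. $\tau>0$.}
For $q\in\{1/T,\ a^2/T\}$ we have $-a^{-1}\log q\to\tau$. The law
\[
\nu_q^w=\sum_{t\ge0}q(1-q)^t\,\PP_w(x_t\in\cdot)
\]
is invariant for the run restarted at $w$. By Proposition~\ref{prop:inv},
\begin{align}\label{eq:nu}
a^{-1}\log\nu_q^w(A)\to-\inf_{y\in A}I_\tau(w,y)\qquad\text{uniformly in }w.
\end{align}
Now \eqref{eq:occ} follows from
\[
a^{-2}\big(\nu^x_{a^2/T}(A)-e^{-a^2}\big)\le\frac1T\sum_{t<T}\PP_x(x_t\in A)\le e\,\nu^x_{1/T}(A).
\]

For a ball $B=B(y,r)$, the strong Markov property gives $\nu_q^x(B)=\E_x[(1-q)^{N_B}\nu_q^{x_{N_B}}(B)]$. By \eqref{eq:nu} and the uniform continuity of $I_\tau$,
\[
a^{-1}\log\E_x(1-q)^{N_B}=-I_\tau(x,y)+I_\tau(y,y)+o_r(1)+o(1),
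\]
where $o_r(1)\to0$ as $r\to0$, uniformly in $x$ and $y$. Moreover,
\[
\E_x(1-a^2/T)^{N_B}-e^{-a^2}\le\PP_x(N_B<T)\le e\,\E_x(1-1/T)^{N_B}.
\]
Small balls contained in $A$ give the lower bound in \eqref{eq:hit}. A finite cover of $A$ by small balls centered in $A$ gives the upper bound.

\medskip\noindent\textbf{Case 2. $\tau=0$.}
We first show $I_0=V$, which also gives $J_0=V$. Write $\widetilde V=V_{0,x}$ and $E=E_{0,x}$. Since $\widetilde V(z,y)\le V(x,y)$ for all $z$, we have $I_0(x,y)\le V(x,y)$.

Let $z_0$ be the limit of the flow from $x$. Then $\widetilde V(\cdot,z_0)=0$ and $\widetilde V(z_0,z)=V(x,z)$. In an optimal $z$-tree, the path from $z_0$ to $z$ therefore weighs at least $V(x,z)$. Delete the edges of this path, and connect each of its vertices other than $z_0$ directly to $z_0$. The result is a $z_0$-tree, so $E(z)\ge\min E+V(x,z)$. Hence
\[
I_0(x,y)\ge\min_z\{V(x,z)+\widetilde V(z,y)\}\ge V(x,y).
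\]

Fix $\tau'>0$. By (L), the condition $\eta T\to\infty$, and Case 1 for the horizon $\lceil e^{a\tau'}\rceil\ge T$,
\[
e^{-aV(x,A)-o(a)}\le\PP_x(N_A<T)\le\sum_{t<T}\PP_x(x_t\in A)\le e^{a(\tau'-\inf_AI_{\tau'}(x,\cdot))+o(a)}.
\]
Let $\tau'\to0$ and use $T=e^{o(a)}$. This proves both limits.\qed

\subsection{Proof of Theorem~\ref{thm:tame}}
Free moves only decrease $V$ and preserve \eqref{eq:V}. Hence (U) and (R) remain valid. We show below that any two points $z,z'$ of one component are reachable from each other at cost zero, if the time limit $S/\eta$ is replaced by $S\eta^{-3/2}$. This gives (L) with that time limit.

The proofs of Proposition~\ref{prop:inv} and Theorem~\ref{thm:main} then apply with three changes. The set $U_z$ is the $r$-neighborhood of the component of $z$. We take $n=\lfloor S\eta^{-3/2}\rfloor$, which is still $e^{o(a)}$ and less than $T$. The point $z_0$ represents a component containing a limit point of the flow from $x$.

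\medskip\noindent\textbf{Step 1. Approaching $z$.}
Start within a small distance $r'$ of $z$, with $r'<b$ in Regime II. While the distance $s$ to $z$ exceeds $\eta^{1/4}$, apply Lemma~\ref{lem:one} with $\eps=1/6$, $\ell=\min\{s,\eta\lambda\}$ and $u$ pointing to $z$. With probability at least $e^{-CH(\ell/\eta)}$, the distance drops by at least $\ell/2$.

Steps with $\ell=\eta\lambda$ occur only in Regime I, and there are at most $2r'/(\eta\lambda)$ of them. Their exponents add up to at most $Cr'a$. Every other step at least halves the distance, so those exponents add up to at most $CH(\min\{r'/\eta,\lambda\})$. Thus the run comes within $\eta^{1/4}$ of $z$ in $O(1/\eta)$ steps, with probability at least $e^{-a(C(r')^\alpha+o(1))}$.

\medskip\noindent\textbf{Step 2. Moving along the component.}
Restart the clock, so that $\|x_0-z\|\le\eta^{1/4}$. Put $\omega=\max\{\sqrt\eta,1/\lambda\}$. The hypotheses give $\omega/\eta=o(a)$ in both regimes. Along a rectifiable path choose critical points $\pi_0=z,\dots,\pi_n=z'$ with $\|\pi_{t+1}-\pi_t\|\le\eta\omega$ and $n\le C/(\eta\omega)$. Put $w_t=x_t-\pi_t$. Since $\pi_t$ is critical, weak convexity gives
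\begin{align}\label{eq:hypo}
\langle\partial(x_t),w_t\rangle\ge-\rho\|w_t\|^2.
\end{align}

The second moments of the laws $P_x$ are uniformly bounded. Using Assumption~\ref{as:low} at one fixed large radius, we can choose $R,c_0>0$ such that $\bar\xi=\xi\ind\{\|\xi\|\le R\}$ satisfies $\int\langle\bar\xi,w\rangle^2dP_x\ge c_0\|w\|^2$ for all $x$ and $w$.

Let $K$ be a large constant. Let $N$ be the minimum of $n$ and the first $t$ with $\|w_t\|>1/(2KR)$. Define a law $\PP'$ by giving $\xi_t$, for $t<N$, a density with respect to $P_{x_t}$ proportional to
\[
\varrho_t(\xi)=\ind\{\|\xi\|\le1/(2\omega)\}+K\langle\bar\xi,w_t\rangle.
\]
For small $\eta$ we have $0\le\varrho_t\le3/2$, and the normalizing constant lies in $[1/4,3/2]$. No clipping occurs under $\PP'$ before time $N$.

Truncation at $1/(2\omega)$ removes probability $O(\omega^2)$ and shifts the mean by $O(\omega)$. Hence
\[
\E_t'\langle\xi_t,w_t\rangle\ge\tfrac23Kc_0\|w_t\|^2-C\omega\|w_t\|,\qquad\E'_t\|\xi_t\|^2\le C,
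\]
with $C$ independent of $K$. The relative entropy of one step is at most its chi-square divergence, and so at most
\[
16\int(\varrho_t-1)^2\,dP_{x_t}\le C(\omega^2+K^2\|w_t\|^2).
\]

By nonexpansiveness and Young's inequality,
\[
\|w_{t+1}\|^2\le(1+\eta)\|w_t-\eta(\partial(x_t)+\xi_t)\|^2+2\eta\omega^2.
\]
Use \eqref{eq:hypo} and $\eta\le\omega^2$, and fix $K$ large enough. We obtain $\E'_t\|w_{t+1}\|^2\le(1-\eta)\|w_t\|^2+C\eta\omega^2$ for $t<N$. Summing gives
\[
\E'\|w_N\|^2+\eta\,\E'\sum_{t<N}\|w_t\|^2\le\sqrt\eta+Cn\eta\omega^2\le C\omega.
\]
Consequently, for each $r>0$, the event $\mathcal G=\{N=n,\ \|x_n-z'\|<r\}$ has $\PP'(\mathcal G)\to1$. By the chain rule, $\mathrm{KL}(\PP'\|\PP)\le C\omega/\eta=o(a)$. The data processing inequality gives
\[
\PP'(\mathcal G)\log(1/\PP(\mathcal G))\le\mathrm{KL}(\PP'\|\PP)+\log2,
\]
so $\PP(\mathcal G)\ge e^{-o(a)}$. Combining this with Step 1 and taking $r'$ small finishes the proof.\qed

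\subsection{Proof of Corollary~\ref{cor:long}}
(a) For $\tau\ge\max V$ we have $V_{\tau,x}=V$. The claim about invariant laws is Proposition~\ref{prop:inv} with $q=0$. It remains to locate the zeros of $I_\infty$. Write $E=E_{\infty,x}$.

Suppose $z\in Z$ is not a local minimizer. Points arbitrarily close to $z$ have smaller values, and their flow lines converge to lower critical points. Since $Z$ is finite and $V$ is continuous, some lower critical point is reached from $z$ at cost zero. Repeating this gives a local minimizer $z'$ with $V(z,z')=0$.

In an optimal $z$-tree, replace the edge leaving $z'$ by the edge $z\to z'$. This produces a $z'$-tree, which is strictly lighter by Lemma~\ref{lem:well}. So only local minimizers minimize $E$. If $I_\infty(x,y)=0$, then $V(z,y)=0$ for such a minimizer $z$, and Lemma~\ref{lem:well} gives $y=z$.

(b) Let $\tau_*$ be the stated infimum, and take $T=\lceil e^{a\tau}\rceil$. For $\tau>\max V$, repeated use of (L) gives $\inf_x\PP_x(N_A<T)\to1$. Hence $\tau_*$ is finite.

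If $\tau$ belongs to the set defining $\tau_*$, then \eqref{eq:hit} gives $\inf_x\PP_x(N_A<T)=e^{-o(a)}$. Therefore $\sup_x\E_xN_A\le Te^{o(a)}$. If $0<\tau<\tau_*$, some $x$ has $\PP_x(N_A<T)\to0$, and so eventually $\E_xN_A\ge T/2$. If $\tau_*=0$, the lower bound follows from $\sup_x\E_xN_A\ge1$.

(c) We have $\partial(\varphi\circ f)=\varphi'(f)\,\partial f$, and $\mathcal N$ is a cone. The two flows therefore differ by a time change and have the same chains.\qed

\section{Escape probabilities}
\subsection{Proof of Theorem~\ref{thm:escape}}
\textbf{Upper bound.} Fix $\eps>0$ and $r'<r$ with $\chi_+c(r')\le\eps$. Take $S$ from (R) for the radius $r'$ and $v=v_r+1$.

If $N_{A_r}<T$, consider the last visit to $B(z,r')$ before $N_{A_r}$. After this visit, the run either enters $A_r$ within $S/\eta$ steps or stays at distance at least $r'$ from $Z$ for that long. A union bound over the time of the visit, with (U) and (R), gives
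\[
\delta_r\le T\big(e^{-a(v_r-2\eps)}+e^{-a(v_r+1)}\big).
\]
Together with $\delta_r\le1$, this proves \eqref{eq:escape}.

\medskip\noindent\textbf{Lower bound.} Choose $y\in A_r$ with $V(z,y)\le v_r+\eps$. The flow from any $w$ converges either to $z$ or to another critical point $z'$. In the first case $V(w,y)\le v_r+\eps$, and in the second $V(w,z')=0$.

Apply (L) to these finitely many targets. There is $S$ such that every block of $\lfloor S/\eta\rfloor$ steps meets $A_r$ with conditional probability at least $e^{-a(v_r+2\eps)}$. Hence
\[
\delta_r\ge\tfrac12\min\big\{1,\ \lfloor\eta(T-1)/S\rfloor\,e^{-a(v_r+2\eps)}\big\},
\]
which gives equality in \eqref{eq:escape}.

\medskip\noindent\textbf{The bound \eqref{eq:width}.} By continuity, $v_r\to\min_{z'\in Z\setminus\{z\}}V(z,z')$ as $r\to0$. So \eqref{eq:width} follows from Lemma~\ref{lem:well}.

For equality, let $\ell=\sqrt{2h(1/\rho+1/L)}$ and $\X=[-\ell,\ell]$. Let $f$ be even, with
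\[
f'(x)=\min\{Lx,\ \rho(\ell-x)\}\qquad\text{for }x>0.
\]
Then $f$ is $\rho$-weakly convex, and it is $L$-smooth if $L<\infty$. We have $Z=\{0,\pm\ell\}$ and $f(\pm\ell)-f(0)=h$. Thus $(-\ell,\ell)$ is an interior well of depth $h$, and $V(0,\ell)\le c(\ell)$ by \eqref{eq:V}.\qed

\subsection{Proof of Corollary~\ref{cor:worst}}
Assumption~\ref{as:up} holds with $\chi\equiv1$ and $H(r)=(r/\sigma)^{1/\theta}$ or $H(r)=(p-1)\log r$. In both cases $H(r)/r$ decreases on $[3,\infty)$, so $a=H(\lambda)/(\eta\lambda)$ in Regime I. In each row $\mathcal E=a\,c(\ell)$, and $\tau=0$ by \eqref{eq:scale}. The inequality follows from Theorem~\ref{thm:escape} with $L=\infty$ or $L=\rho$.

For equality, take the objective constructed above and $\xi=YU$, where $U$ is an independent uniform sign.
\begin{itemize}
\item For \eqref{eq:sw}, let $\PP(Y\ge\sigma s^\theta)=e^{-s}(1+s)^{-2}$ for $s\ge0$. Then $\E e^{(Y/\sigma)^{1/\theta}}=2$.
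\item For \eqref{eq:bcm}, let $Y\in\{0\}\cup[3,\infty)$, with $\PP(Y\ge s)=c_1s^{-p}(\log s)^{-2}$ for $s\ge3$. Then $\E Y^p\le\sigma^p$ for small $c_1>0$.
\end{itemize}
Both laws satisfy Assumption~\ref{as:low}, so equality holds in \eqref{eq:escape} and \eqref{eq:width}.\qed

\end{document}
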